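\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\ta}{\tilde{a}}
\newcommand{\hp}{\hat{p}}
\newcommand{\hy}{\hat{y}}
\renewcommand{\qedsymbol}{$\diamondsuit$}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large\bf A short proof of existence and convergence\\ for the Foster--Viswanathan equilibrium}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\sc Abstract}: Choi and Larsen (2026) prove that the Kyle model of Foster and Viswanathan (1996), in which two or more insiders have symmetric and non-degenerate Gaussian signals, has an equilibrium. We give a short proof of their theorem. The expected loss from any deviation is an explicit sum of squares, and the insiders' second-order condition follows from their first-order condition by subtracting two identities. We also show that the equilibrium variance recursion has only one solution, and we give a short proof that, before the terminal time, this solution converges to its continuous-time counterpart in Back, Cao, and Willard (2000).
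\end{quote}

\section{Introduction}

Kyle (1985) studies how a single insider trades on private information. Holden and Subrahmanyam (1992) let several insiders compete on the same information, and Foster and Viswanathan (1996) give each insider a signal of her own. Choi and Larsen (2026) prove that this last model has an equilibrium, and that the equilibrium converges to the continuous-time one in Back, Cao, and Willard (2000). We know of no other proof of either result. This paper gives shorter proofs of both under the same assumptions: there are at least two insiders, and their signals are symmetric and jointly Gaussian with a positive definite covariance matrix.

The hard part of the existence proof in Choi and Larsen (2026) is the insiders' second-order condition. They construct a value function with two state variables and four coefficient recursions, and they bound one coefficient by comparing a root of a quartic with a root of a quadratic (their Lemma 4.1, parts 3 and 4). We show that no estimate is needed. As the control of a deviating insider, we take the displacement she causes in the price, divided by the market makers' remaining variance. Her expected loss is then a tridiagonal quadratic form, and the first-order condition makes this form strictly diagonally dominant; see \eqref{dominance}. Completing squares gives her optimal trades both on and off the equilibrium path.

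Like Choi and Larsen (2026), we solve the variance recursion by shooting backward from the terminal variance. We write the recursion so that each backward step is monotone, which also shows that only one terminal variance works. For convergence, we exhibit a monotone discrete version of the first integral of the limiting ODE. It replaces their concavity lemma, forward recursion, and Gronwall argument.

The formulation of the theorems, the recursion, and the first integral of the ODE are from Choi and Larsen (2026), and the filtering arguments are standard. Scale-free variables have been used for other Kyle recursions by Holden and Subrahmanyam (1992), \c{C}etin and Larsen (2023), and Kim, Choi, and Lim (2026). Expressing trading costs through the price displacement is an idea from optimal execution; see Fruth, Sch\"oneborn, and Urusov (2014), and see Alfonsi and Infante Acevedo (2014) for positivity of related quadratic forms. Dividing by a positive sequence to prove that a form is positive is the classical Jacobi (or ground-state) substitution. Our observation is that the equilibrium variances are such a sequence.

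\section{Foster and Viswanathan (1996)}

We use the version of the model in Choi and Larsen (2026). A stock is traded at the times $\frac1N,\frac2N,...,1$, where $N\in\N$, and the interest rate is zero. We write $\Delta y_n:=y_n-y_{n-1}$, and similarly for other processes.

\emph{Noise traders:} Their orders $\Delta w_1,...,\Delta w_N$ are independent $\mathcal N(0,\sigma^2)$ variables, where $\sigma^2:=\sigma_w^2/N$ and $\sigma_w>0$.

\emph{Informed traders:} Trader $i\in\{1,...,M\}$ knows a signal $\ta_i$. The vector $(\ta_1,...,\ta_M)$ is centered Gaussian and independent of the noise orders, with $\E[\ta_i^2]=\sigma_{\ta}^2$ and $\E[\ta_i\ta_j]=\rho$ for $i\ne j$. The stock pays $\tv:=\sum_{i=1}^M\ta_i$. When trader $j$ orders $\Delta\theta_{j,n}$ shares in round $n$, the aggregate order is
\begin{align}\label{dy}
\Delta y_n:=\sum_{j=1}^M\Delta\theta_{j,n}+\Delta w_n,\quad y_0:=0.
\end{align}

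\begin{definition}
The admissible set $\sA_i$ consists of all $(\Delta\theta_{i,n})_{n=1}^N$ for which each $\Delta\theta_{i,n}$ is square integrable and measurable with respect to $\sF^i_n:=\sigma(\ta_i,y_1,...,y_{n-1})$. \hfill$\diamondsuit$
\end{definition}

With $p_n$ denoting the price in round $n$, trader $i$'s problem is
\begin{align}\label{obj}
\sup_{\sA_i}\E\Big[\sum_{n=1}^N(\tv-p_n)\Delta\theta_{i,n}\Big|\sigma(\ta_i)\Big].
\end{align}

\emph{Market makers:} They see only aggregate orders, and in equilibrium they quote the conditional expectation of $\tv$.

\begin{definition}\label{def_Nash}
A discrete-time Nash equilibrium is a family of non-zero constants $(\lambda_n,\zeta_n,\beta_n)_{n=1}^N$ with the following two properties. All processes start at zero.
\begin{itemize}
\item[(i)] The processes given by
\begin{align}\label{hat}
\begin{aligned}
\Delta\hat\theta_{i,n}&:=\beta_n(\ta_i-\hat t_{n-1}),&\qquad \Delta\hy_n&:=\sum_{j=1}^M\Delta\hat\theta_{j,n}+\Delta w_n,\\
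\Delta\hp_n&:=\lambda_n\Delta\hy_n,&\qquad \Delta\hat t_n&:=\zeta_n\Delta\hy_n
\end{aligned}
\end{align}
satisfy $\hp_n=\E[\tv|\sigma(\hy_1,...,\hy_n)]$ for $n=1,...,N$.
\item[(ii)] Fix any trader $i$, and let the prices and the other traders react to \eqref{dy} through
\begin{align}\label{response}
\Delta p_n:=\lambda_n\Delta y_n,\quad \Delta t_n:=\zeta_n\Delta y_n,\quad \Delta\theta_{j,n}:=\beta_n(\ta_j-t_{n-1}),\quad j\ne i.
\end{align}
For some constants $(\alpha_n)_{n=1}^N$, problem \eqref{obj} is solved by
\begin{align}\label{rule}
\Delta\theta_{i,n}=\beta_n(\ta_i-t_{n-1})+\alpha_n(\hat t_{n-1}-t_{n-1})
\end{align}
for $n=1,...,N$. \hfill$\diamondsuit$
\end{itemize}
\end{definition}

The signals' covariance matrix is positive definite exactly when $-\frac{\sigma_{\ta}^2}{M-1}<\rho<\sigma_{\ta}^2$. In that case, the constants
\begin{align}\label{kappa}
\kappa:=(M-1)(\sigma_{\ta}^2-\rho),\qquad s_0:=\frac{M\sigma_{\ta}^2-\kappa}{\kappa}=\frac{\V[\tv]}{M\kappa}
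\end{align}
are positive. We also set
\begin{align*}
y^\pm:=\frac{(M+1)y-1\pm\sqrt{4y+\big((M+1)y-1\big)^2}}2,\quad y>0.
\end{align*}
The following is Theorem 2.3 in Choi and Larsen (2026), whose $c_0$ is our $-\kappa$. We have made explicit that $\Sigma_N$ is unique and that \eqref{rule} remains optimal after a deviation.

\begin{theorem}\label{thm_main}
Let $M\ge2$, $N\in\N$, and $-\frac{\sigma_{\ta}^2}{M-1}<\rho<\sigma_{\ta}^2$.
\begin{enumerate}
\item For each $\Sigma_N>0$, the recursion
\begin{align}\label{rec}
\begin{split}
&\Sigma_{N-1}=\Sigma_N^+,\\
&(\Sigma_n-\Sigma_{n+1})\Big(\big(1+(M+1)\Sigma_{n-1}\big)\Sigma_n-(1+\Sigma_{n-1})\Sigma_{n-1}\Big)^2\\
&=\Sigma_{n-1}\Sigma_{n+1}(\Sigma_{n-1}-\Sigma_n)\big(\Sigma_n+(M-1)\Sigma_{n+1}\big)^2,\quad n=N-1,...,1,
\end{split}
\end{align}
has exactly one solution with
\begin{align}\label{branch}
\Sigma_n^+>\Sigma_{n-1}>\Sigma_n,\quad n=N-1,...,1.
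\end{align}
Exactly one value of $\Sigma_N>0$ gives $\Sigma_0=s_0$.
\item For the solution with $\Sigma_0=s_0$, set $\Sigma_{2,n}:=\kappa\Sigma_n$. Then
\begin{align}\label{coef}
\beta_n:=\sigma\sqrt{\frac{\Sigma_{2,n-1}-\Sigma_{2,n}}{M\Sigma_{2,n-1}\Sigma_{2,n}}},\quad \zeta_n:=\frac{\beta_n\Sigma_{2,n}}{\sigma^2},\quad\lambda_n:=M\zeta_n,\quad n=1,...,N,
\end{align}
is a discrete-time Nash equilibrium. Moreover, after arbitrary admissible trades in the rounds before $m\in\{1,...,N\}$, the rule \eqref{rule} gives trader $i$'s unique optimal continuation.
\end{enumerate}
\end{theorem}

Section \ref{sec_existence} contains the proof.

\section{Back, Cao, and Willard (2000)}

In continuous time, the signals and the dividend are unchanged, and the noise traders' holdings are a standard Brownian motion $w$ on $[0,1]$. Each insider chooses an order rate $\theta'_{i,t}$ to maximize $\E[\int_0^1(\tv-p_t)\theta'_{i,t}dt|\sigma(\ta_i)]$. A linear equilibrium has the form
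\begin{align*}
\theta'_{i,t}=\alpha(t)p_t+\beta(t)\ta_i,\qquad dp_t=\lambda(t)\Big(\sum_{j=1}^M\theta'_{j,t}dt+dw_t\Big),\quad p_0=0.
\end{align*}
As formulated in Theorem 3.1 of Choi and Larsen (2026), the equilibrium found by Back, Cao, and Willard (2000) has the coefficients
\begin{align*}
\beta:=\frac{\sqrt{-G'}}{G},\quad\lambda:=\beta G,\quad\alpha:=-\frac\beta M,\quad\text{where }G:=M\kappa S
\end{align*}
and $S$ solves
\begin{align}\label{ode}
S''(t)=\frac{4(M-1)S(t)-2}{MS(t)^2}S'(t)^2,\quad t\in(0,1),\qquad S(0)=s_0,\quad S(1)=0.
\end{align}
Here a solution means a function in $\sC([0,1])\cap\sC^2([0,1))$ that is positive on $[0,1)$. Lemma \ref{lem_ode} shows that there is exactly one. We use the continuous-time equilibrium only to interpret the next result, which is a locally uniform version of Theorem 3.2 in Choi and Larsen (2026).

\begin{theorem}\label{thm_conv}
Let $M\ge2$ and $-\frac{\sigma_{\ta}^2}{M-1}<\rho<\sigma_{\ta}^2$. For each $N$, let $(\Sigma_n)_{n=0}^N$ be the solution in Theorem \ref{thm_main} with $\Sigma_0=s_0$, and let $S$ solve \eqref{ode}. Uniformly for $t$ in compact subsets of $[0,1)$,
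\begin{align}\label{limits}
\lim_{N\to\infty}\Sigma_{\lfloor tN\rfloor}=S(t)\quad\text{and}\quad\lim_{N\to\infty}N\big(\Sigma_{\lfloor tN\rfloor+1}-\Sigma_{\lfloor tN\rfloor}\big)=S'(t).
\end{align}
\end{theorem}

Section \ref{sec_convergence} contains the proof. For $\sigma_w=1$ and $t\in[0,1)$, inserting \eqref{limits} into \eqref{coef} gives $N\beta_{\lfloor tN\rfloor+1}\to\beta(t)$ and $\lambda_{\lfloor tN\rfloor+1}\to\lambda(t)$.

\section{Existence proofs}\label{sec_existence}

\subsection{A monotone difference equation}

Given $\Sigma_0>...>\Sigma_N>0$, we set $\Sigma_{N+1}:=0$ and
\begin{align*}
x_n:=1-\frac{\Sigma_n}{\Sigma_{n-1}},\qquad q_n:=1-\frac{M-1}Mx_n,\qquad n=1,...,N+1.
\end{align*}
Thus $x_1,...,x_N\in(0,1)$ and $x_{N+1}=1$. We define
\begin{align*}
L(x,s)&:=\frac M{\sqrt x}-\frac{\sqrt x}{1-x}-\frac{\sqrt x}s,&&x\in(0,1),\ s>0,\\
R(x)&:=\big(M-(M-1)x\big)\sqrt{\frac{1-x}x},&&x\in(0,1].
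\end{align*}

\begin{lemma}\label{lem_rec}
A sequence with $\Sigma_N>0$ satisfies \eqref{rec}--\eqref{branch} if and only if it is strictly decreasing and
\begin{align}\label{LR}
L(x_n,\Sigma_n)=R(x_{n+1}),\quad n=1,...,N.
\end{align}
\end{lemma}

\begin{proof}
For $b>0$, let
\[
g(a,b):=Mab-(1+a)(a-b)=(b^+-a)(a-b^-).
\]
The large bracket in \eqref{rec} is $g(\Sigma_{n-1},\Sigma_n)$. Since $b^-<0$ and $g(b,b)>0$, we have $b^+>b$, so solutions of \eqref{rec}--\eqref{branch} are strictly decreasing. For a strictly decreasing sequence and $(a,b,c):=(\Sigma_{n-1},\Sigma_n,\Sigma_{n+1})$, equation \eqref{LR} multiplied by $b$ reads
\[
\frac{g(a,b)}{\sqrt{a(a-b)}}=\big(b+(M-1)c\big)\sqrt{\frac c{b-c}}.
\]
For $n=N$, we have $c=0$, and this says $a=b^+$. For $n<N$, the right-hand side is positive, so the equation holds if and only if its square holds and $a<b^+$. These two conditions are \eqref{rec} and \eqref{branch}.
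\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}.1]
The continuous function $L$ decreases strictly from $+\infty$ to $-\infty$ in $x$ and increases in $s$. The function $R$ is continuous and decreasing. Hence \eqref{LR} determines a unique $x_n\in(0,1)$, which is continuous in $(\Sigma_n,x_{n+1})$ and increasing in both variables. Starting from $\Sigma_N>0$ and $x_{N+1}=1$, and setting $\Sigma_{n-1}=\Sigma_n/(1-x_n)$ at each step, we obtain the unique solution of \eqref{rec}--\eqref{branch}.

By backward induction, $x_n$ is a continuous increasing function of $\Sigma_N$, and $\Sigma_{n-1}$ is a continuous strictly increasing one. Because $R\ge0$, we have $x_n/(1-x_n)<M$, that is, $\Sigma_{n-1}<(M+1)\Sigma_n$. Therefore $\Sigma_N<\Sigma_0<(M+1)^N\Sigma_N$, and $\Sigma_N\mapsto\Sigma_0$ is a bijection of $(0,\infty)$.
\end{proof}

\subsection{Kalman filtering}

From now on, $(\Sigma_n)$ is the solution with $\Sigma_0=s_0$. With $G_n:=M\kappa\Sigma_n$, the coefficients \eqref{coef} are positive and satisfy
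\begin{align}\label{coef2}
\beta_n^2G_n=\sigma^2x_n,\qquad\lambda_n\sigma^2=\beta_nG_n,\qquad\lambda_n\beta_n=x_n.
\end{align}
Since $\lambda_n=M\zeta_n$, we have $\hp_n=M\hat t_n$ and $p_n=Mt_n$. We write $e_n:=\tv-\hp_n$ and $\hat\sF^i_n:=\sigma(\ta_i,\hy_1,...,\hy_{n-1})$.

\begin{lemma}\label{lem_filter}
Property (i) in Definition \ref{def_Nash} holds, and
\begin{align}\label{forecast}
\E\Big[\frac{e_k}{\Sigma_k}\Big|\hat\sF^i_n\Big]=\frac{M(\ta_i-\hat t_{n-1})}{1+\Sigma_{n-1}},\quad1\le n\le k\le N.
\end{align}
\end{lemma}

\begin{proof}
All variables in \eqref{hat} are centered and jointly Gaussian, and
\begin{align}\label{error}
\Delta\hy_n=\beta_ne_{n-1}+\Delta w_n,\qquad e_n=(1-x_n)e_{n-1}-\lambda_n\Delta w_n.
\end{align}
We claim that $e_n$ has variance $G_n$ and is independent of $(\hy_1,...,\hy_n)$, which gives (i). For $n=0$, this is \eqref{kappa}. If the claim holds for $n-1$, then $e_n$ is uncorrelated with $\hy_1,...,\hy_{n-1}$ by \eqref{error}, and \eqref{coef2} completes the induction:
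\[
\E[e_n\Delta\hy_n]=\beta_nG_n-\lambda_n\sigma^2=0,\qquad\V[e_n]=(1-x_n)G_n+\lambda_n^2\sigma^2=G_n.
\]

By symmetry, $\eta:=M\ta_i-\tv$ is uncorrelated with $\tv$. Hence it is independent of $(\tv,\Delta w_1,...,\Delta w_N)$ and has variance $M^2\sigma_{\ta}^2-\V[\tv]=M\kappa$. It follows that $\eta$, $e_{n-1}$, and $(\hy_1,...,\hy_{n-1})$ are mutually independent. Since $\hat\sF^i_n$ is generated by $\hy_1,...,\hy_{n-1}$ and $e_{n-1}+\eta=M(\ta_i-\hat t_{n-1})$, Gaussian projection gives
\[
\E[e_{n-1}|\hat\sF^i_n]=\frac{G_{n-1}}{G_{n-1}+M\kappa}(e_{n-1}+\eta)=\frac{\Sigma_{n-1}}{1+\Sigma_{n-1}}M(\ta_i-\hat t_{n-1}).
\]
By \eqref{error}, $e_k/\Sigma_k-e_{n-1}/\Sigma_{n-1}$ is a linear combination of $\Delta w_n,...,\Delta w_k$, which are independent of $\hat\sF^i_n$. This proves \eqref{forecast}.
\end{proof}

\subsection{Remaining proof of Theorem \ref{thm_main}}

\begin{proof}[Proof of Theorem \ref{thm_main}.2]
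{\bf Step 1/3: Two identities.} We set $C_{N+1}:=0$ and define the positive constants
\[
B_n:=\frac{\beta_n\Sigma_n}M,\qquad C_n:=\frac{q_n\Sigma_{n-1}\Sigma_n}{\lambda_n},\qquad D_n:=\frac{\Sigma_n^2}{\lambda_n},\qquad n=1,...,N.
\]
They satisfy
\begin{align}
C_n-D_n&=\Sigma_{n-1}B_n,\label{id1}\\
D_n-C_{n+1}&=(1+\Sigma_{n-1})B_n.\label{id2}
\end{align}
The first identity follows from $q_n-\Sigma_n/\Sigma_{n-1}=x_n/M=\lambda_n\beta_n/M$. The second is the recursion \eqref{LR}. Indeed, with $\nu:=\sqrt{M\kappa}/\sigma$, \eqref{coef2} gives $\lambda_n=\nu\sqrt{x_n\Sigma_n}$ and $\beta_n=\nu^{-1}\sqrt{x_n/\Sigma_n}$, so that
\[
D_n-(1+\Sigma_{n-1})B_n=\frac{\Sigma_n^{3/2}}{M\nu}L(x_n,\Sigma_n),\qquad C_{n+1}=\frac{\Sigma_n^{3/2}}{M\nu}R(x_{n+1}).
\]
Subtracting \eqref{id1} from \eqref{id2} gives
\begin{align}\label{dominance}
2D_n-C_n-C_{n+1}=B_n>0.
\end{align}
Below, \eqref{id2} serves as the first-order condition and \eqref{dominance} as the second-order condition.

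\medskip
{\bf Step 2/3: The gain from a deviation.} Let trader $i$ use any strategy in $\sA_i$ against \eqref{response}, and set
\[
u_n:=\Delta\theta_{i,n}-\Delta\hat\theta_{i,n},\qquad z_n:=\frac{p_n-\hp_n}{\Sigma_n}=\frac{M(t_n-\hat t_n)}{\Sigma_n}.
\]
Then $z_0=0$, and comparing \eqref{response} with \eqref{hat} gives
\[
\Delta y_n-\Delta\hy_n=u_n-\frac{M-1}M\beta_n\Sigma_{n-1}z_{n-1}.
\]
Multiplying by $\lambda_n$, we get $\Sigma_nz_n=q_n\Sigma_{n-1}z_{n-1}+\lambda_nu_n$, or equivalently,
\begin{align}\label{uz}
\Sigma_nu_n=D_nz_n-C_nz_{n-1}.
\end{align}
Suppose that $\sF^i_n=\hat\sF^i_n$, as is the case for $n=1$. Then $u_n$ and $z_{n-1}$ are measurable with respect to this $\sigma$-algebra, and hence so are $z_n$ and $\Delta y_n-\Delta\hy_n$. This gives $\sF^i_{n+1}=\hat\sF^i_{n+1}$. By induction, $\sF^i_n=\hat\sF^i_n$ for all $n$, and $z_n$ is $\sF^i_n$-measurable and square integrable.

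In round $n$, the deviation changes trader $i$'s profit by
\[
(\tv-p_n)\Delta\theta_{i,n}-e_n\Delta\hat\theta_{i,n}=e_nu_n-\Sigma_nz_n\Delta\hat\theta_{i,n}-\Sigma_nz_nu_n.
\]
We insert \eqref{uz}, sum over $n$, and collect the terms that are linear in $z_n$:
\begin{align}\label{gain}
\sum_{n=1}^N(\tv-p_n)\Delta\theta_{i,n}-\sum_{n=1}^Ne_n\Delta\hat\theta_{i,n}=\sum_{n=1}^Nz_n\xi_n-\sum_{n=1}^N\big(D_nz_n^2-C_nz_nz_{n-1}\big).
\end{align}
Here
\[
\xi_n:=D_n\frac{e_n}{\Sigma_n}-C_{n+1}\frac{e_{n+1}}{\Sigma_{n+1}}-B_nM(\ta_i-\hat t_{n-1}),
\]
with the middle term omitted for $n=N$. The Gaussian variables $\xi_n$ do not depend on the strategy, and \eqref{forecast} and \eqref{id2} give
\begin{align}\label{foc}
\E[\xi_n|\sF^i_n]=\Big(\frac{D_n-C_{n+1}}{1+\Sigma_{n-1}}-B_n\Big)M(\ta_i-\hat t_{n-1})=0.
\end{align}

\medskip
{\bf Step 3/3: Completing squares.} We define
\[
\gamma_{N+1}:=0,\qquad\gamma_n:=\frac{C_n}{2D_n-\gamma_{n+1}C_{n+1}},\quad n=N,...,1.
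\]
If $\gamma_{n+1}<1$, the denominator exceeds $C_n$ by \eqref{dominance}. Hence $\gamma_1,...,\gamma_N\in(0,1)$. Since $2D_n=C_n/\gamma_n+\gamma_{n+1}C_{n+1}$ and $z_0=0$, we can write \eqref{gain} as
\begin{align}\label{squares}
\sum_{n=1}^N(\tv-p_n)\Delta\theta_{i,n}=\sum_{n=1}^Ne_n\Delta\hat\theta_{i,n}+\sum_{n=1}^Nz_n\xi_n-\sum_{n=1}^N\frac{C_n}{2\gamma_n}(z_n-\gamma_nz_{n-1})^2.
\end{align}

Fix $m$ and trader $i$'s trades before round $m$. Her later trades affect neither the first sum on the right of \eqref{squares} nor any term with $n<m$. For $n\ge m$, \eqref{foc} gives $\E[z_n\xi_n|\sF^i_m]=0$. Therefore, up to a term that does not depend on her later trades, $\E[\sum_{n=m}^N(\tv-p_n)\Delta\theta_{i,n}|\sF^i_m]$ equals
\[
-\sum_{n=m}^N\frac{C_n}{2\gamma_n}\E\big[(z_n-\gamma_nz_{n-1})^2\big|\sF^i_m\big]\le0.
\]
Equality holds if and only if $z_n=\gamma_nz_{n-1}$ almost surely for all $n\ge m$. By \eqref{uz}, this means $\Sigma_nu_n=(\gamma_nD_n-C_n)z_{n-1}$, which is the rule \eqref{rule} with
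\[
\alpha_n:=\frac{M(C_n-\gamma_nD_n)}{\Sigma_{n-1}\Sigma_n}-\beta_n.
\]
The rule is admissible because, inductively, $t_{n-1}$ and $\hat t_{n-1}$ are $\sF^i_n$-measurable and square integrable. It is therefore the unique optimal continuation. Taking $m=1$ gives property (ii) in Definition \ref{def_Nash}; in this case all $z_n$ vanish and the optimal trades are $\Delta\hat\theta_{i,n}$. Property (i) was shown in Lemma \ref{lem_filter}.
\end{proof}

\section{Convergence proofs}\label{sec_convergence}

\subsection{Recursion estimates}

We work with the precisions $P_n:=1/\Sigma_n$. For $n=1,...,N$, set
\[
h_n:=P_n-P_{n-1}>0,\qquad\epsilon_n:=\frac{(1+\Sigma_{n-1})h_n}M,\qquad K:=1+s_0.
\]
Then $x_n=\Sigma_nh_n$ and $x_n/(1-x_n)=\Sigma_{n-1}h_n$. Multiplying \eqref{LR} by $\sqrt{x_n}/M$ gives
\begin{align}\label{hrec}
1-\epsilon_n=q_{n+1}\sqrt{\frac{h_n}{h_{n+1}}}\quad\text{for }n<N,\qquad\epsilon_N=1.
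\end{align}
We also define
\[
W(r):=r^{2-\frac4M}e^{-\frac{2r}M},\quad r>0,\qquad\quad J_n:=h_nP_n^{2-\frac2M}P_{n-1}^{-\frac2M}e^{-\frac{2P_{n-1}}M}.
\]
The number $J_n$ approximates the integral of $W$ over $[P_{n-1},P_n]$. The endpoints in its three last factors are chosen to make it monotone in $n$.

\begin{lemma}\label{lem_est}
In the setting of Theorem \ref{thm_conv}, the following hold for all $1\le n\le N$.
\begin{enumerate}
\item $\frac1{K(N+1-n)}\le h_n\le M$.
\item $h_nW(r)\le J_n\le e^{2Kh_n}h_nW(r)$ for $r\in[P_{n-1},P_n]$.
\item For $n<N$, we have $J_{n+1}\ge J_n$. Furthermore, $J_{n+1}/J_n=1+O(h_n^2+h_{n+1}^2)$ as $h_n+h_{n+1}\to0$, with constants depending only on $M$ and $s_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By \eqref{hrec}, $\epsilon_n\le1$, which gives $h_n\le M$. The lower bound follows by backward induction from $1/h_N\le K$ and
\[
\frac1{h_{n+1}}\ge\frac{q_{n+1}^2}{h_{n+1}}=\frac{(1-\epsilon_n)^2}{h_n}\ge\frac{1-2\epsilon_n}{h_n}\ge\frac1{h_n}-K.
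\]

2. Since $P_n/P_{n-1}=1+\Sigma_{n-1}h_n\le e^{s_0h_n}$, we have
\[
1\le\frac{J_n}{h_nW(r)}=\Big(\frac{P_n}r\Big)^{2-\frac2M}\Big(\frac r{P_{n-1}}\Big)^{\frac2M}e^{\frac{2(r-P_{n-1})}M}\le\Big(\frac{P_n}{P_{n-1}}\Big)^2e^{\frac{2h_n}M}\le e^{2Kh_n}.
\]

3. We use \eqref{hrec}, $P_n/P_{n+1}=1-x_{n+1}$, and $h_n/M=\epsilon_n-\Sigma_{n-1}h_n/M$ to write
\[
\sqrt{\frac{J_{n+1}}{J_n}}=\frac{1-\frac{M-1}Mx_{n+1}}{(1-x_{n+1})^{\frac{M-1}M}}\cdot\frac{e^{-\epsilon_n}}{1-\epsilon_n}\cdot\Big(\frac{e^{\Sigma_{n-1}h_n}}{1+\Sigma_{n-1}h_n}\Big)^{\frac1M}.
\]
The first factor is at least one by Bernoulli's inequality, and so are the other two because $e^r\ge1+r$. As functions of $x_{n+1}$, $\epsilon_n$, and $\Sigma_{n-1}h_n$, respectively, the three factors are smooth near zero, with value one and derivative zero there. All three arguments are at most $K(h_n+h_{n+1})$, so Taylor's theorem gives the last claim.
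\end{proof}

\subsection{The first integral of the ODE}

We define the strictly increasing function $\Phi$ and the constant $A$ by
\[
\Phi(r):=\int_{1/s_0}^rW(u)du,\quad r>0,\qquad\quad A:=\Phi(\infty)\in(0,\infty).
\]
The next calculation is in Choi and Larsen (2026), written in the variable $1/r$.

\begin{lemma}\label{lem_ode}
The problem \eqref{ode} has exactly one solution. For $t\in[0,1)$, it satisfies
\[
\Phi\big(1/S(t)\big)=At,\qquad S'(t)=-\frac{AS(t)^2}{W\big(1/S(t)\big)}.
\]
\end{lemma}

\begin{proof}
Every positive $\sC^2$ function $S$ satisfies
\[
\big(\Phi(1/S)\big)''=-S^{\frac4M-4}e^{-\frac2{MS}}\Big(S''-\frac{4(M-1)S-2}{MS^2}(S')^2\Big).
\]
Hence \eqref{ode} says that $\Phi(1/S)$ is affine, vanishes at $t=0$, and tends to $A$ as $t\uparrow1$. So $S(t)=1/\Phi^{-1}(At)$ is the only solution, and differentiating gives the formula for $S'$.
\end{proof}

\subsection{Convergence of recursion to ODE}

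\begin{proof}[Proof of Theorem \ref{thm_conv}]
Fix $T\in(0,1)$ and set $A_N:=NJ_1$. All $O$-terms below are uniform over $0\le n\le TN$ as $N\to\infty$.

\medskip
{\bf Step 1/3: The increments are small.} Averaging Lemma \ref{lem_est}.2 over $r$ and using $h_k\le M$ gives $J_k\le e^{2KM}\big(\Phi(P_k)-\Phi(P_{k-1})\big)$. Parts 1 and 2 also give $J_1\ge h_1W(P_0)\ge W(P_0)/(KN)$. Because $J_k$ is non-decreasing in $k$, for $0\le n\le TN$ we obtain
\[
\frac{W(P_0)}K\le A_N\le NJ_{n+1}\le\frac1{1-T}\sum_{k=n+1}^NJ_k\le\frac{e^{2KM}}{1-T}\big(A-\Phi(P_n)\big).
\]
Thus $A_N$ and $NJ_{n+1}$ are bounded, and $\Phi(P_n)$ is bounded away from $A$. In particular, $P_n\ge1/s_0$ stays in a compact subset of $(0,\infty)$ that does not depend on $N$. Consequently,
\[
h_{n+1}\le J_{n+1}/W(P_n)=O(1/N).
\]

{\bf Step 2/3: The first integral is nearly conserved.} By Step 1 and Lemma \ref{lem_est}.3, $J_{n+1}/J_1$ is a product of at most $N$ factors of size $1+O(1/N^2)$. Hence $NJ_{n+1}=A_N+O(1/N)$, and Lemma \ref{lem_est}.2 gives
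\begin{align}\label{speed}
Nh_{n+1}W(r)=A_N+O(1/N),\quad r\in[P_n,P_{n+1}].
\end{align}
Averaging over $r$ and summing, we get
\begin{align}\label{position}
\Phi(P_n)=A_N\frac nN+O(1/N).
\end{align}

{\bf Step 3/3: The limit of $A_N$.} Summing the lower bound in Lemma \ref{lem_est}.1 gives $P_n\ge P_0+\frac1K\log\frac{N+1}{N+1-n}$. Since also $\Phi(P_n)<A$, taking $n=\lfloor TN\rfloor$ in \eqref{position} yields
\[
\Phi\Big(P_0+\frac1K\log\frac1{1-T}\Big)\le T\liminf_{N\to\infty}A_N\le T\limsup_{N\to\infty}A_N\le A.
\]
The sequence $A_N$ does not depend on $T$, so letting $T\uparrow1$ shows that $A_N\to A$.

Finally, fix $T$ again and let $n=\lfloor tN\rfloor$ with $t\in[0,T]$. The function $\Phi^{-1}$ is uniformly continuous on compact subsets of $[0,A)$. Hence \eqref{position} and Lemma \ref{lem_ode} give $P_n\to\Phi^{-1}(At)=1/S(t)$ uniformly in $t$, which is the first limit in \eqref{limits}. By Step 1, $P_{n+1}$ has the same limit, and \eqref{speed} gives
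\[
N(\Sigma_{n+1}-\Sigma_n)=-\frac{Nh_{n+1}}{P_nP_{n+1}}\longrightarrow-\frac{AS(t)^2}{W\big(1/S(t)\big)}=S'(t)
\]
uniformly on $[0,T]$.
\end{proof}

\end{document}
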